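\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\At}{\tilde A}
\newcommand{\at}{\tilde a}
\newcommand{\Ot}{\tilde O}
\newcommand{\cS}{\mathcal S}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\TAI}{\mathrm{TAI}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tril}{tril}

\title{Superpolynomial lower bounds for worst-case GMRES with the LD and TAI
stage preconditioners for linear wave equations}
\author{Claude}
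\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Kronecker stage preconditioners LD and TAI (the latter in the
Frobenius norm), applied exactly, for $s$-stage Gauss--Legendre and Radau~IIA
discretizations of linear wave equations. We prove that for large $s$ the
asymptotic GMRES convergence factor $\rho$ of the limiting spectrum satisfies
$1-\rho\le\exp(-s^{c})$ for LD and $1-\rho\le\exp(-c\log^2 s)$ for TAI, with a
constant $c>0$. Hence, once the scaled spatial frequencies fill the positive
axis densely enough, there are real right-hand sides for which the number of
iterations needed to halve the residual is superpolynomial in $s$. If the
Butcher matrix is simply replaced by the identity, $1-\rho$ is at worst
polynomially small. The results are asymptotic and give no explicit threshold
for $s$.
\end{abstract}

\paragraph*{MSC2020 class} 65F08, 65F10, 65L06, 65M22, 15B05

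\section{Introduction and background}\label{sec:intro}

In~\cite{RGHLO}, linear wave equations
\begin{equation}\label{eq:pde}
u_{tt}-\mathscr L u=f
\end{equation}
are integrated by fully implicit Runge--Kutta (IRK) methods. The benchmark
solvers there precondition the stage equations by replacing the Butcher matrix
with a triangular matrix. Outrata and Rani~\cite{OR}, following the parabolic
analysis in~\cite{GO}, reduce the preconditioned spectrum to a family of
$s$-by-$s$ eigenvalue problems, where $s$ is the number of stages. From the
resulting curves they compute a convergence factor that predicts GMRES well in
their experiments. The limiting curves depend only on the Butcher matrix and
its substitute. Since the attraction of IRK methods is that they exist in every
order, the next question is how the factor depends on $s$.

We show that for two of the benchmark preconditioners, LD and TAI, it
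approaches one faster than any power of $1/s$. For many stages, both therefore
have a far worse factor than a preconditioner that ignores the Butcher matrix
altogether. The rest of this section fixes the setting and states the results.
Section~\ref{sec:spectral} turns the convergence factor into a question about
the convex combinations of the Butcher matrix and its substitute.
Sections~\ref{sec:factors} and~\ref{sec:trace} describe these matrices and
their eigenvalues for large $s$, and Section~\ref{sec:gmres} completes the
proofs.

\subsection{Discretization and implicit Runge--Kutta methods}

Suppose that a spatial discretization of~\eqref{eq:pde} gives a real symmetric
positive definite mass matrix $M$ and a real symmetric positive semidefinite
stiffness matrix $E$. For the first-order formulation and the time step $h_t$,
the stage matrix and its preconditioner are
\[
\mathcal T=I_s\otimes\mathsf M-h_tA\otimes\mathsf B,\qquad
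\mathcal P=I_s\otimes\mathsf M-h_t\At\otimes\mathsf B,
\]
where
\[
\mathsf M=\begin{bmatrix}M&\\&M\end{bmatrix},\qquad
\mathsf B=\begin{bmatrix}&M\\-E&\end{bmatrix}.
\]
Throughout, $A$ is the Butcher matrix of the Gauss--Legendre or the Radau~IIA
method with $s\ge3$ stages. With the nodes $0<t_1<\dots<t_s\le1$ and their
Lagrange polynomials $\Lambda_j$, its entries are
$A_{ij}=\int_0^{t_i}\Lambda_j$. We use two standard facts. The eigenvalues
$\mu$ of $A$ are not all real, because real poles would limit the order to
$s+1$~\cite[Section IV.4]{HW}. They also satisfy
\begin{equation}\label{eq:coercive}
\Re(1/\mu)\ge 1/2,
\end{equation}
by the coercivity of $A^{-1}$ in a diagonal inner
product~\cite[Theorem IV.14.5]{HW}.

The matrix $\At$ is always real, lower triangular and invertible. We study two
choices.
\begin{itemize}
\item \emph{LD}: $\At$ is the lower triangular factor in $A=\At U$, where $U$
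is unit upper triangular. It exists for every $s$~\cite{HdS}. This choice was
proposed in~\cite{vdHdS}. It is the ``LU trick'' of spectral deferred
corrections~\cite{Weiser} and the LD preconditioner of~\cite{Rana}.
\item \emph{TAI}: $\At^{-1}$ is the lower triangular matrix $X$ that minimizes
$\|XA-I\|_F$. The triangular approximate inverse preconditioner is due
to~\cite{RGHLO}; in this paper the name always means this Frobenius norm
minimizer. All statements about TAI refer to those $s$ for which $X$ is
invertible, so that $\At$ is defined.
\end{itemize}

\subsection{Solving the linear system}

Let $Ev_k=\lambda_kMv_k$ with real $M$-orthonormal vectors $v_k$. As
in~\cite{OR}, for $\theta=\pm\ii h_t\sqrt{\lambda_k}$ and $x\in\mathbb C^s$ we
have
\begin{equation}\label{eq:modes}
\mathcal P^{-1}\mathcal T
\left(x\otimes\begin{bmatrix}v_k\\ \pm\ii\sqrt{\lambda_k}\,v_k\end{bmatrix}\right)
=X_\theta x\otimes\begin{bmatrix}v_k\\ \pm\ii\sqrt{\lambda_k}\,v_k\end{bmatrix},
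\qquad X_\theta:=(I-\theta\At)^{-1}(I-\theta A).
\end{equation}
We call a sequence of discretizations \emph{filling} if every open subinterval
of $(0,\infty)$ contains some $h_t\sqrt{\lambda_k}$ for all sufficiently late
members of the sequence. This is the regime of~\cite[Section 4]{OR}. Uniform
linear elements for $\mathscr L=\partial_{xx}$ on an interval, with $h_t\to0$
and $h_x/h_t\to0$, are an example. With $X_\infty:=\At^{-1}A$, the limiting
spectrum and its convergence factor are
\begin{equation}\label{eq:rho}
\Gamma:=\bigcup_{\theta\in\ii\mathbb R\cup\{\infty\}}\operatorname{spec}X_\theta,
\qquad
\mathsf e_\ell:=\min_{\substack{\varphi(0)=1\\ \deg\varphi\le\ell}}\ \max_{\xi\in\Gamma}|\varphi(\xi)|,
\qquad
\rho:=\lim_{\ell\to\infty}\mathsf e_\ell^{1/\ell}.
\end{equation}
The sequence $\mathsf e_\ell$ is submultiplicative, so the limit exists and
$\mathsf e_\ell\ge\rho^\ell$.

\begin{theorem}\label{thm:main}
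There are constants $c_0,C_0>0$ and $s_0$ such that, for the Gauss--Legendre
and Radau~IIA methods with $s\ge s_0$ stages,
\begin{enumerate}
\item[(a)] $1-\rho\le\exp(-s^{c_0})$ for LD;
\item[(b)] $1-\rho\le\exp(-c_0\log^2s)$ for TAI;
\item[(c)] $1-\rho\ge s^{-C_0}$ for $\At=I$.
\end{enumerate}
\end{theorem}

Spectral estimates for nonnormal matrices need not describe GMRES. The lower
bounds (a) and (b) on $\rho$, however, transfer to the actual residuals with no
assumption on the eigenvectors.

\begin{corollary}\label{cor:gmres}
Fix $s\ge s_0$ and a filling sequence of discretizations. For every
sufficiently late member there is a real right-hand side for which
left-preconditioned GMRES, started from zero and run in the inner product of
$I_s\otimes\mathsf M$, satisfies
\[
\|r_\ell\|\ge\tfrac12\|r_0\|\qquad\text{for all}\quad
\ell\le\begin{cases}\frac14\exp(s^{c_0})&\text{for LD},\\[2pt]
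\frac14\exp(c_0\log^2s)&\text{for TAI}.\end{cases}
\]
For GMRES in the Euclidean inner product the same holds with
$\frac12\kappa(M)^{-1/2}$ in place of $\frac12$.
\end{corollary}

The closest earlier works are~\cite{GO,OR}, from which we take the
reduction~\eqref{eq:modes} and the use of the factor~\eqref{eq:rho}; see
also~\cite{DTT}. The order-optimality results in~\cite{MNS,CHL} are uniform in
$h_x$ and $h_t$ for a fixed method. The paper~\cite{DSN} analyzes the spectrum
of a related preconditioner for parabolic problems, and~\cite{SKPD} bounds
condition numbers for a different approach based on conjugate pairs of
eigenvalues of $A$. In the parabolic experiments of~\cite{Rana}, with up to
seven stages, the advantage of LD over its competitors grows with $s$. We know
of no earlier superpolynomial lower bound for LD or TAI. Part (c) is elementary
and is included for comparison. Iterations with a single scalar shift are
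classical; see, e.g.,~\cite{BM}.

Theorem~\ref{thm:main} does not conflict with the good performance observed for
small $s$: we do not estimate $s_0$, and our $c_0$ is small. We also do not
decide whether $\rho<1$ for LD and TAI for all $s$. The $\kappa$
preconditioner and the formulation in terms of $A^{-1}$, both discussed
in~\cite{OR}, are not covered.

Below, $c$ and $C$ denote positive constants that are independent of $s$ and
may change from line to line, and $s$ is assumed large.

\section{Spectral analysis}\label{sec:spectral}

The set $\Gamma$ is compact and symmetric about the real axis. It is connected
because all eigenvalue branches start at $X_0=I$, and $0\notin\Gamma$
by~\eqref{eq:coercive}. It is not a single point, since otherwise
$\det X_\theta\equiv1$ and $A$ would have the real spectrum of $\At$.

We change the variable to $\tau=\xi/(\xi-1)$, which sends $\xi=0,\infty,1$ to
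$\tau=0,1,\infty$. Then
\[
(I-\theta A)-\xi(I-\theta\At)=(1-\xi)(I-\theta A_\tau),
\qquad A_\tau:=(1-\tau)A+\tau\At .
\]
Thus the complement of $\Gamma$ in the Riemann sphere corresponds to the set of
$\tau\in\mathbb C$ for which $A_\tau$ has no eigenvalue on $\ii\mathbb R$. Let
$\cS$ be the component of this set that contains $0$. It is symmetric, simply
connected and different from $\mathbb C$. By~\eqref{eq:coercive} and
continuity,
\begin{equation}\label{eq:stable}
\operatorname{spec}A_\tau\subset\{\Re\mu>0\}\qquad\text{for all }\tau\in\cS .
\end{equation}

If $1\notin\cS$, the origin lies in a bounded component of
$\mathbb C\setminus\Gamma$, and $\rho=1$ by the maximum principle. Suppose now
that $1\in\cS$. Let $\Phi$ map $\cS$ conformally onto the unit disc, with
$\Phi(0)=0$ and $\Phi'(0)>0$. By uniqueness, $\Phi$ commutes with conjugation.
Hence $\cS\cap\mathbb R=\Phi^{-1}((-1,1))$ is an interval, and
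$[0,1]\subset\cS$. The function $d(\tau):=\artanh\Phi(\tau)$ increases on this
interval. The number $-\log\rho$ is the value at $\xi=0$ of the Green's
function of the exterior of $\Gamma$ with pole at infinity~\cite{DTT}.
Conformal invariance gives $\rho=\Phi(1)$, and so
\begin{equation}\label{eq:rho-d}
e^{-2d(1)}\le1-\rho\le2e^{-2d(1)} .
\end{equation}
We will bound $d(1)$ from below by exhibiting a bounded holomorphic function on
$\cS$ that oscillates rapidly on $[0,1]$.

\begin{lemma}\label{lem:zeros}
Let $1\in\cS$. Let $\Psi$ be holomorphic in $\cS$ and real on $[0,1]$, with
$|\Psi|\le1$. Suppose that its values at $0\le\tau_0<\dots<\tau_k\le1$
alternate in sign and have modulus at least $2^{-k_0}$, where $k_0\ge1$ is an
integer. Then $d(\tau_k)-d(\tau_0)\ge\frac12\lfloor k/k_0\rfloor$.
\end{lemma}

\begin{proof}
The interval $(\tau_j,\tau_{j+k_0})$ contains $k_0$ zeros of $\Psi$. Their
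images under $\Phi$ have pseudohyperbolic distance at most
$\tanh(d(\tau_{j+k_0})-d(\tau_j))$ from $\Phi(\tau_j)$. Dividing
$\Psi\circ\Phi^{-1}$ by the corresponding Blaschke product gives
\[
2^{-k_0}\le|\Psi(\tau_j)|\le\tanh^{k_0}\big(d(\tau_{j+k_0})-d(\tau_j)\big).
\]
Hence $d(\tau_{j+k_0})-d(\tau_j)\ge\frac12$. Sum over $j=0,k_0,2k_0,\dots$.
\end{proof}

Our function $\Psi$ will be a trace of a function of $A_\tau$. The informal
reason for its oscillation is the following. The matrix $A$ integrates a nodal
oscillation $e^{\ii j\omega}$ without damping up to the highest frequencies
$\omega=\pm\pi$, whereas both triangular substitutes vanish at these
frequencies in the limit. So $A_\tau$ has almost undamped modes whose frequency
moves with $\tau$. The next three sections make this precise.

\section{The triangular matrices for many stages}\label{sec:factors}

We describe $A$ and $\At$ as locally Toeplitz matrices, in the spirit
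of~\cite{Tilli,GS}. For well-behaved Toeplitz matrices, the convergence of
triangular factors to Wiener--Hopf factors is classical~\cite{BS}. Here the
symbol has a pole and a jump and we need a polynomial rate, so we argue
directly.

We parametrize the unit circle by $z=e^{-\ii\omega}$, $|\omega|<\pi$. For a
function $f=\sum_kf_kz^k$ on the circle we write $f^*(z)=f(1/z)$ and
$\|f\|^2=\sum_k|f_k|^2$. For $v\in\mathbb C^s$ we set
$[v]_j:=\sum_kv_kz^{k-j}$, so that $\|[v]_j\|=\|v\|_2$. Let
\[
w(z):=-\log z=\ii\omega,\qquad
m(z):=\frac{1-z}{w(z)}=\int_0^1z^x\,dx .
\]
Then $2/\pi\le|m|\le1$ on the circle. With $\sinc x=\sin(\pi x)/(\pi x)$, the
Fourier coefficients are $m_k=\int_{k-1}^k\sinc x\,dx$, $w_0=0$ and
$w_k=(-1)^k/k$ for $k\ne0$. The functions $m$ and $1/m$ have bounded
variation, so their coefficients are $O(1/|k|)$.

\subsection{The limit symbols}

For $z\notin(-\infty,-1]$ define
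\[
n(z):=\exp\int_1^\infty\psi(r)\Big(\frac1{r+z}-\frac1r\Big)dr,
\qquad \psi(r):=\frac12-\frac1\pi\arctan\frac{\log r}{\pi}.
\]
Replacing $\psi$ by $\frac12$ would give $(1+z)^{-1/2}$. The difference
$\frac12-\psi$ is Lipschitz and vanishes at $r=1$, so its contribution to the
exponent is bounded on bounded sets. Also $0<\psi\le\frac12$ on $[1,\infty)$.
Therefore
\begin{equation}\label{eq:n}
|n(z)|\asymp|1+z|^{-1/2}\quad(|z|\le2),\qquad
-\tfrac12\arg(1+z)\le\arg n(z)<0\quad(\Im z>0).
\end{equation}
On $(-1,\infty)$ the function $n$ is positive and decreases to $0$, and
$n(0)=1$. It is thus a Stieltjes function~\cite[Chapter 7]{SSV}:
\[
n(z)=\int_1^\infty\frac{\nu(r)\,dr}{r+z},\qquad
\nu(r)=\frac1\pi|n(-r+\ii0)|\sin\pi\psi(r),
\]
and $\nu(r)\asymp(r-1)^{-1/2}$ on $(1,2]$. We put $\kappa_0:=1/(2n(1)^2)$ and
\[
p(z):=\int_1^\infty\frac{\nu(r)\,dr}{n(-1/r)\,(r+z)},\qquad
\alpha:=\frac{p}{\kappa_0(1+z)n^2},\qquad
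\beta:=m-mm^*\alpha^* .
\]
The symbols of the two preconditioners will be
\begin{equation}\label{eq:symbols}
\at_{\LD}(z):=\kappa_0\frac{1+z}{1-z}\,n(z),\qquad
\at_{\TAI}(z):=\frac1{(1-z)\alpha(z)}=\kappa_0\frac{1+z}{1-z}\,\frac{n(z)^2}{p(z)} .
\end{equation}

\begin{lemma}\label{lem:symbols}
\begin{enumerate}
\item[(i)] On the circle, $m=\kappa_0(1+z)\,n\,n^*$. The function $\beta$ lies
in $L^4$ and contains only positive powers of $z$.
\item[(ii)] The coefficients of $n$ are $O(k^{-1/2})$, those of $(1+z)n$ are
$O(k^{-3/2})$, and those of $\alpha$, $m\alpha$ and $\beta$ are
$O(|k|^{-3/4})$. In the unit disc, $|\alpha|\ge c$.
\item[(iii)] Each of the functions $\at$ in~\eqref{eq:symbols} has positive
real part in the disc and is real on $(-1,1)$. For some $\gamma>0$, the
difference $\at-\gamma/(1-z)$ is bounded in the disc.
\item[(iv)] For $0<\upsilon\le1$ we have
$\at_{\LD}(-e^{-\upsilon})\le C\upsilon^{1/2}$ and
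$\at_{\TAI}(-e^{-\upsilon})\le C/\log(2/\upsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $\nu(r)/n(-1/r)$ of $p$ is at most $\nu(r)$ and is comparable to
$1$ on $(1,2]$. Hence $p(-e^{-\upsilon})\ge c\log(2/\upsilon)$, which together
with~\eqref{eq:n} proves (iv). It also follows that $|p|$, and with it
$|\alpha|$, is at most $C\log(4/|1+z|)$ in the region
$\{|z|<2,\ |\arg(1+z)|<3\pi/4\}$. In particular $\beta\in L^4$.

(i) The function $m=\int_0^1z^xdx$ maps the upper half-plane into itself. It is
positive on $(0,\infty)$, with $m(1)=1$, and
$\arg m(-r+\ii0)=\pi(1-\psi(r))$ for $r>0$. The Herglotz representation of
$\log m$ therefore reads
\[
\log m(z)=\int_0^\infty(1-\psi(r))\Big(\frac1{r+1}-\frac1{r+z}\Big)dr .
\]
The range $r>1$ contributes $\log\frac{(1+z)n(z)}{2n(1)}$. Since
$1-\psi(1/r)=\psi(r)$, the substitution $r\mapsto1/r$ shows that the range
$r<1$ contributes $\log\frac{n(1/z)}{n(1)}$. This is the factorization.

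If $g$ is bounded and holomorphic in the disc and $r>1$, the nonnegative powers
in $g^*(z)/(r+z)$ sum to $g(-1/r)/(r+z)$. Taking $g=1/n$ and integrating
against $\nu$, we see that $n/n^*-p$ contains only negative powers. By the
factorization,
\[
\beta=\kappa_0(1+z)n^2\,(n/n^*-p)^* ,
\]
and $(1+z)n^2$ is bounded and holomorphic in the disc. This proves (i).

(ii) A function that is holomorphic and $O(|1+z|^b)$ in the above region has
Taylor coefficients $O(k^{-1-b})$~\cite{FO}. This gives the bounds for $n$ and
$(1+z)n$, and also $\alpha_k=O(k^{-9/10})$. Each convolution with the
coefficients of $m$ or $m^*$ costs at most a logarithm. Finally,
$\Re\frac1{r+z}\ge\frac1{r+1}$ for $|z|<1\le r$. So $|p|\ge p(1)$ in the disc,
and $|\alpha|\ge c$.

(iii) Let $z$ lie in the upper half of the disc. Then
$0<\arg\frac{1+z}{1-z}<\frac\pi2$ and $-\frac\pi4<\arg n<0$, so
$\Re\at_{\LD}>0$. Next,
\[
\tan(-\arg n(z))=\frac{\Im z}{\bar r+\Re z},
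\]
where $\bar r$ is the mean of $r$ with respect to the weight
$\nu(r)|r+z|^{-2}$. The same formula holds for $p$, with the weight multiplied
by $1/n(-1/r)$. This factor increases with $r$, so it does not decrease the
mean. Hence $\arg n\le\arg p<0$. It follows that
$-\frac\pi2<2\arg n-\arg p<0$, and $\Re\at_{\TAI}>0$. The rest of the disc
follows by symmetry. In both cases $(1-z)\at$ is bounded in the disc, and it is
holomorphic and positive at $z=1$. This gives the last claim.
\end{proof}

\subsection{The collocation matrix}

Let $\delta>0$ be small. We call an index $j$ \emph{interior} if
$s^{1-\delta}\le j\le s-s^{1-\delta}$. We write $X=\Ot(Y)$ if
$|X|\le s^{C\delta}Y$ for all large $s$, with $C$ independent of $\delta$ and of
the indices. This absorbs constants and logarithms. A bound $\Ot(s^{-c})$
becomes $O(s^{-c/2})$ once $\delta$ is small enough. We set
\[
S:=\lfloor s^{1/10}\rfloor,\qquad H(x):=\frac\pi2\sin\pi x,\qquad
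H_j:=H(j/s),\qquad t_0:=0 .
\]
Indices within $O(S)$ of an interior index are interior for $2\delta$, so all
$\Ot$ estimates apply to them too.

The nodes are the zeros of $q(t)=\sqrt s\,P_s(1-2t)$ for Gauss--Legendre and of
$q(t)=\sqrt s\,(1-t)P^{(0,1)}_{s-1}(1-2t)$ for Radau~IIA. Write
$t=\sin^2(\vartheta/2)$ and $\hat k=\min(k,s+1-k)$. The classical estimates for
Jacobi polynomials~\cite[Theorems 7.32.2 and 8.9.1]{Szego} give
\begin{equation}\label{eq:global}
\vartheta_k=\frac{\pi k}s+O\Big(\frac1s\Big),\qquad
|q(t)|\le\frac{C}{(t(1-t))^{1/4}},\qquad
cs\le|q'(t_k)|\le Cs\,(s/\hat k)^{3/2}.
\end{equation}
At the last Radau node one has directly $|q'(1)|=s^{3/2}$.

Near interior nodes, Darboux's formula with
remainder~\cite[Theorem 8.21.13 and (8.8.1)]{Szego} states that
\[
q=\mathsf a(\vartheta)\big(\cos(s'\vartheta-\tfrac\pi4)+\Ot(s^{-1})\big),\qquad
\frac{dq}{d\vartheta}=-s'\mathsf a(\vartheta)\big(\sin(s'\vartheta-\tfrac\pi4)+\Ot(s^{-1})\big).
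\]
Here $s'=s+\frac12$ or $s'=s$, and $\mathsf a$ is a constant times a product of
fixed powers of $\sin\frac\vartheta2$ and $\cos\frac\vartheta2$. For interior
$j$ and $|x|\le4S$ this yields
$q'(t_j+H_jx/s)/q'(t_j)=\cos\pi x+\Ot(S^2/s)$. We integrate in $x$ and put
$Q(t):=tq(t)$. For $|x|,|k|\le3S$ we obtain
\begin{equation}\label{eq:local}
\begin{gathered}
\Lambda_j\Big(t_j+\frac{H_jx}s\Big)=\sinc x+\Ot(s^{-1/2}),\qquad
t_{j+k}=t_j+\frac{H_j}s\big(k+\Ot(s^{-1/2})\big),\\
Q'(t_{j+k})/Q'(t_j)=(-1)^k+\Ot(s^{-1/2}).
\end{gathered}
\end{equation}
By~\eqref{eq:global} and~\eqref{eq:local}, we have
$1/|t_k-t_j|=\Ot(s/|k-j|)$ for interior $j$ and all $k\ne j$. Moreover
$\int_{t_{i-1}}^{t_i}|q|\le C/s$ for all $i$. Since
$\Lambda_j=q/(q'(t_j)(t-t_j))$, it follows that
\begin{equation}\label{eq:decay}
s\int_{t_{i-1}}^{t_i}|\Lambda_j|=\Ot\Big(\frac1{1+|i-j|}\Big)
\qquad\text{if $i$ or $j$ is interior.}
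\end{equation}

Let $\Delta$ be the lower bidiagonal matrix with $1$ on the diagonal and $-1$
below it. Then $\hat A:=s\Delta A$ has the entries
$s\int_{t_{i-1}}^{t_i}\Lambda_j$. The inverse $W:=A^{-1}$ maps the nodal values
of a polynomial $u$ of degree at most $s$ with $u(0)=0$ to the nodal values of
$u'$. Hence
\begin{equation}\label{eq:W}
W_{ki}=\frac{Q'(t_k)}{Q'(t_i)(t_k-t_i)}\quad(k\ne i),\qquad
W_{kk}=\frac{Q''(t_k)}{2Q'(t_k)} .
\end{equation}
The Jacobi differential equation gives $W_{kk}=\Ot(1)$ for interior $k$. So,
for interior $j$,
\begin{equation}\label{eq:Wlocal}
W_{ki}=\frac s{H_j}\big(w_{k-i}+\Ot(s^{-1/2})\big)\qquad(|k-j|,|i-j|\le3S).
\end{equation}
Finally, let $G$ be the unit lower bidiagonal matrix with
$G_{k+1,k}=g_k:=-Q'(t_{k+1})/Q'(t_k)$.

We also need crude bounds for all indices. On $[0,1]$ we have $|q|\le s^{3/2}$,
and $q(0)=\sqrt s$. Markov's inequality gives $|q'|,|q''|\le s^C$, and hence
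$t_1\ge s^{-C}$. With~\eqref{eq:global}, it follows that $\Lambda_j$ on $[0,1]$,
$1/Q'(t_k)$, and the norms of $\hat A$, $W$ and $G$ are all at most $s^C$ in
modulus.

\begin{lemma}\label{lem:colloc}
For interior $j$, each of the quantities
\[
\begin{gathered}
\|[\hat Ae_j]_j-H_jm\|,\qquad\|[\hat A^Te_j]_j-H_jm^*\|,\\
\|[Ge_j]_j-(1+z)\|,\qquad\|[s^{-1}WGe_j]_j-H_j^{-1}(1+z)w\|
\end{gathered}
\]
is $\Ot(s^{-1/20})$.
\end{lemma}

\begin{proof}
By~\eqref{eq:local} and~\eqref{eq:Wlocal}, the coefficients of $z^k$ with
$|k|\le S$ agree up to $\Ot(s^{-1/2})$. For the first two quantities, the
remaining coefficients contribute $\Ot(S^{-1/2})$ by~\eqref{eq:decay}. The third
has no others. For the fourth,~\eqref{eq:W} gives, when $k\ne j,j+1$,
\[
\frac1s(WG)_{kj}=\frac{Q'(t_k)}{sQ'(t_j)}\,
\frac{t_j-t_{j+1}}{(t_k-t_j)(t_k-t_{j+1})}
=\Ot\Big(\frac{(s/\hat k)^{3/2}}{|k-j|^2}\Big).
\]
This is $\Ot(|k-j|^{-2})$ if $\hat k\ge s^{1-\delta}/2$, and
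$\Ot(s^{-1/2}\hat k^{-3/2})$ otherwise. So the tail has norm $\Ot(S^{-3/2})$, as
does the tail of $(1+z)w$.
\end{proof}

\subsection{The LD and TAI matrices}

\begin{lemma}\label{lem:LD}
For LD we have $\|\At\|_2\le s^C$ and, for interior $j$,
\[
\|[s\Delta\At e_j]_j-H_j(1-z)\at_{\LD}\|=\Ot(s^{-1/160}).
\]
\end{lemma}

\begin{proof}
\emph{An a priori bound.} Let $u$ be the polynomial of degree at most $s$ with
$u(0)=0$ and nodal values $\At e_j$. Since $W\At=U^{-1}$ is unit upper
triangular,
\[
u(t_k)=0\quad(0\le k<j),\qquad u'(t_j)=1,\qquad u'(t_k)=0\quad(k>j).
\]
By Rolle's theorem, the other zeros of $u'$ are points
$\zeta_k\in(t_{k-1},t_k)$, $1\le k<j$. Thus
\[
u'(t)=\prod_{k<j}\frac{t-\zeta_k}{t_j-\zeta_k}\ \prod_{k>j}\frac{t-t_k}{t_j-t_k}.
\]
For $t\ge t_j$, replacing $\zeta_k$ by $t_k$ can only increase the first
product, so $|u'(t)|\le|\Lambda_j(t)|$. For $t_{j-1}<t<t_j$ we replace
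$\zeta_k$ by $t_{k-1}$ instead and get
\[
0<u'(t)\le\frac{Q(t)\,(t_j-t_{j-1})}{Q'(t_j)(t-t_{j-1})(t-t_j)}
\le\frac{2\max_{[t_{j-1},t_j]}|Q'|}{|Q'(t_j)|}.
\]
These bounds give $\|\At\|_2\le s^C$. Now let $j$ be interior and put
$D:=H_j^{-1}[s\Delta\At e_j]_j$, a polynomial in $z$. The same bounds,
with~\eqref{eq:decay}, show that $D_k=\Ot(1/(1+k))$. The partial sums
$\Sigma_i:=D_0+\dots+D_i$ are therefore $\Ot(1)$. For $j+i\le s$ they equal
$s\,u(t_{j+i})/H_j$.

\emph{An approximate convolution equation.} For $j\le k\le j+S$ we have
$u'(t_k)+u'(t_{k+1})/g_k=\delta_{kj}$, the Kronecker symbol. We express the left
side through the values $u(t_i)$, $i\ge j$. By~\eqref{eq:W}, the coefficient of
$u(t_i)$ for $i\ne k,k+1$ is
\[
\frac{Q'(t_k)}{Q'(t_i)}\,\frac{t_{k+1}-t_k}{(t_k-t_i)(t_{k+1}-t_i)}
=\Ot\Big(\frac s{|k-i|^2}\Big).
\]
Use this for $i>j+2S$, and~\eqref{eq:Wlocal} for the other $i$. After shifting
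the indices by $j$ we get
\[
\sum_{i\ge0}(w_{k-i}+w_{k+1-i})\,\Sigma_i=\delta_{k0}+\Ot(1/S),\qquad0\le k\le S .
\]
The numbers $w_k+w_{k+1}$ are the coefficients of $(1-z)\cdot(1+1/z)/m$. The
second factor is Lipschitz on the circle, so its coefficients are summable and
we may sum by parts. With $F:=D/m$ this gives
\[
F_k+F_{k+1}=\delta_{k0}+\Ot(1/S),\qquad0\le k\le S .
\]
The coefficients of $D$ and of $1/m$ decay like $1/|k|$, so
$F_k=\Ot((1+k)^{-3/4})$ for $k\ge0$. Let $R=\lfloor S^{1/2}\rfloor$ and run the
recurrence downward from $k=R$. This yields
\begin{equation}\label{eq:F}
F_k-\delta_{k0}=\Ot\big(\max(k,R)^{-3/4}\big)\qquad\text{for all }k\ge0 .
\end{equation}

\emph{Its solution.} By Lemma~\ref{lem:symbols}(i),
$n^*F=D/(\kappa_0(1+z)n)$. By~\eqref{eq:n} this function belongs to the Hardy
space $H^1$, so it contains no negative powers. For $k\ge0$,
Lemma~\ref{lem:symbols}(ii) and~\eqref{eq:F} give
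\[
(n^*F)_k=\sum_{i\ge0}n_iF_{k+i}=\delta_{k0}+\Ot(R^{-1/4}).
\]
We multiply by $\kappa_0(1+z)n=(1-z)\at_{\LD}$, whose coefficients are summable.
It follows that the $k$-th coefficient of $D-(1-z)\at_{\LD}$ is $\Ot(R^{-1/4})$.
It is also $\Ot(1/(1+k))$. Hence the norm of this difference is
$\Ot(R^{-1/8})$.
\end{proof}

\begin{lemma}\label{lem:TAI}
For TAI, let $Y:=\At^{-1}A$ and $y:=m\alpha$. Then $\|Y\|_2\le C\log s$, each
row of $Y$ has norm at most $1$, and for interior $i$
\[
\|[Y^Te_i]_i-y^*\|=\Ot(s^{-1/240}).
\]
\end{lemma}

\begin{proof}
Write $A=L\Theta$ with $L$ lower triangular and $\Theta$ orthogonal. Then
$\|XA-I\|_F=\|XL-\Theta^T\|_F$, so $Y=\tril(\Theta^T)\Theta$. Triangular
truncation increases the spectral norm by at most a factor
$C\log s$~\cite{KP}. This gives the first bound.

The minimization decouples by rows. The vector $Y^Te_i$ is the orthogonal
projection of $e_i$ onto the span $\mathcal R$ of the first $i$ rows of $A$,
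which is also the span of the first $i$ rows of $\hat A$. For $k>i$, the vector
$WGe_k$ is orthogonal to $\mathcal R$, because the first $i$ entries of
$AWGe_k=Ge_k$ vanish. We use these two families of vectors to imitate the
decomposition $1=m^*\alpha^*+\beta/m$.

Let $R=\lfloor s^{1/60}\rfloor$, and let $\alpha^{(R)}$ and $\beta^{(R)}$ be the
truncations of $\alpha$ and $\beta$ at degree $R$. Put
\[
\chi:=\frac1R\sum_{k=0}^{R-1}z^{2k},\qquad
\hat\beta:=\beta^{(R)}\,\frac{1-\chi}{1-z^2}.
\]
By Lemma~\ref{lem:symbols}(i), $\hat\beta$ is a polynomial without constant
term. Its degree is at most $3R$, and $\sum_k|\hat\beta_k|\le CR^2$. We have
$(1+z)w\hat\beta=\beta^{(R)}(1-\chi)/m$, as well as $|\chi|\le1$ and
$\|\chi\|_{L^4}\le R^{-1/4}$. Lemma~\ref{lem:symbols}(i),(ii) therefore give
\[
\|m^*\alpha^{(R)*}-y^*\|+\|(1+z)w\hat\beta-\beta/m\|\le CR^{-1/4}.
\]
Now define
\[
x_1:=\sum_{k=0}^R\frac{\alpha_k}{H_{i-k}}\hat A^Te_{i-k}\in\mathcal R,\qquad
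x_2:=\sum_{k=1}^{3R}\frac{\hat\beta_kH_{i+k}}s\,WGe_{i+k}\in\mathcal R^\perp .
\]
By Lemma~\ref{lem:colloc}, $[x_1]_i$ and $[x_2]_i$ approximate $y^*$ and
$\beta/m=1-y^*$ with errors $\Ot(R^{-1/4}+R^2s^{-1/20})=\Ot(s^{-1/240})$. So
$e_i-x_1-x_2$ has norm $\Ot(s^{-1/240})$. Its projection onto $\mathcal R$ is
$Y^Te_i-x_1$, and the claim follows.
\end{proof}

We now put both cases in a common form. Let $\sigma(x,z)=H(x)^bf(z)$, where
$b\in\{-1,0,1\}$ and $f_k=O(|k|^{-3/4})$. We say that a sequence of $s$-by-$s$
matrices $Z$ \emph{has the symbol} $\sigma$ if $\|Z\|_2\le s^C$ and, for some
$\delta,c>0$ and all large $s$,
\begin{equation}\label{eq:symboldef}
\frac1s\sum_{j\text{ interior}}\|[Ze_j]_j-\sigma(j/s,\cdot)\|^2\le s^{-c}.
\end{equation}
This condition persists when $\delta$ is decreased.

\begin{proposition}\label{prop:structure}
Define
\[
(Z_L,Z_R,\sigma_0):=\begin{cases}
\big(\Delta,\ I,\ 1-z\big)&\text{for LD},\\[2pt]
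\big((s\At)^{-1},\ G,\ (1+z)/(H\at)\big)&\text{for TAI},
\end{cases}
\]
with $\at$ from~\eqref{eq:symbols}. Then $|\sigma_0|\ge c|1-z^2|$, and the
matrices $Z_LZ_R$, $Z_L(sA)Z_R$, $Z_L(s\At)Z_R$ have the symbols $\sigma_0$,
$\sigma_0H/w$, $\sigma_0H\at$, respectively. Moreover, for small $\delta$ and
interior $j$,
\begin{equation}\label{eq:diag}
s\At_{jj}=H_j\,\at(0)\,(1+O(s^{-c})).
\end{equation}
\end{proposition}

\begin{proof}
The bound on $\sigma_0$ and the decay of the coefficients follow from
Lemma~\ref{lem:symbols}(ii). For LD, the rest is contained in
Lemmas~\ref{lem:colloc} and~\ref{lem:LD}.

For TAI, the three matrices are $Y(s^{-1}WG)$, $YG$ and $G$. The claimed symbols
are $y\,H^{-1}(1+z)w$, $y\,(1+z)$ and $1+z$. The norm bounds have been proved,
and Lemma~\ref{lem:colloc} covers $G$. For the other two, extend all matrices
by zero to the index set $\mathbb Z$. Let $\hat Y_{ik}=y_{i-k}$ for
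$1\le i\le s$ and $k\in\mathbb Z$. Lemma~\ref{lem:TAI}, with one fixed small
$\delta$, gives $\|Y-\hat Y\|_F^2\le s^{1-c}$. We keep this $c$ and are then
free to decrease $\delta$.

Let $V$ consist of the interior columns of $s^{-1}WG$ or of $G$, and let
$\hat V$ consist of their approximations from Lemma~\ref{lem:colloc}. Then
$\|\hat V\|_2=\Ot(1)$, because $(1+z)w$ and $1+z$ are bounded. Hence
\[
\|YV-\hat Y\hat V\|_F\le\|Y\|_2\|V-\hat V\|_F+\|Y-\hat Y\|_F\|\hat V\|_2
=\sqrt s\;\Ot(s^{-1/20}+s^{-c/2}).
\]
The columns of $\hat Y\hat V$ are the coefficient sequences of the claimed
symbols, restricted to the rows $1,\dots,s$. The omitted tails have norm
$\Ot(s^{-1/4})$. This proves~\eqref{eq:symboldef}.

Finally, $G$ is unit lower triangular, so $1/(s\At_{jj})=(Y\,s^{-1}WG)_{jj}$. By
Lemmas~\ref{lem:colloc} and~\ref{lem:TAI}, this entry equals, up to
$\Ot(s^{-1/240})$, the constant coefficient of $(1+z)/(H_j\at)$. That
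coefficient is $1/(H_j\at(0))$.
\end{proof}

\section{The eigenvalues of the convex combinations}\label{sec:trace}

From here on the two preconditioners are treated together. We write
\[
a_\tau:=\frac{1-\tau}w+\tau\at,\qquad
\langle F\rangle:=\int_0^1\!\!\int_{-\pi}^\pi F(x,e^{-\ii\omega})\,\frac{d\omega}{2\pi}\,dx .
\]
On the circle, $\Re a_\tau\ge0$ for $\tau\in[0,1]$.
Proposition~\ref{prop:structure} suggests that traces of functions of $sA_\tau$
are averages over the values of $Ha_\tau$. For nonnormal matrices this does not
follow from an approximation in the Frobenius norm. As is usual for such
matrices (cf.~\cite{Widom}), we work with determinants. The approximation gives
an upper bound on the determinant. Triangularity shows that the bound is almost
attained at $\tau=1$, and potential theory spreads this to most other $\tau$.

\begin{lemma}\label{lem:det}
Let $Z_1,Z_2,Z_3$ have the symbols $\sigma_1,\sigma_2,\sigma_3$. Let
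$1\le K\le s$ and $|\gamma_r|\le K$. Put $Z=\sum\gamma_rZ_r$ and
$\sigma=\sum\gamma_r\sigma_r$. If $|\sigma|\ge|1-z^2|/K$, then
\[
\frac1s\log|\det Z|\le\langle\log|\sigma|\rangle+CKs^{-c},
\]
where $c$ and $C$ do not depend on $K$ or on the $\gamma_r$.
\end{lemma}

\begin{proof}
Cover all but $O(s^{1-\delta})$ indices by disjoint blocks $\mathcal I$ of
$R=\lfloor\sqrt s\rfloor$ consecutive interior indices. Let
$b_{\mathcal I,\omega}=R^{-1/2}\sum_{j\in\mathcal I}e^{\ii j\omega}e_j$. For each
$\omega_0$, the vectors $b_{\mathcal I,\omega_0+2\pi k/R}$, $0\le k<R$, together
with the uncovered $e_j$, form an orthonormal basis. We apply Hadamard's
inequality in this basis and average over $\omega_0$:
\begin{equation}\label{eq:hadamard}
\frac1s\log|\det Z|\le\frac Rs\sum_{\mathcal I}\int_{-\pi}^\pi
\log\|Zb_{\mathcal I,\omega}\|_2\,\frac{d\omega}{2\pi}+Cs^{-\delta}\log s .
\end{equation}

For $\lceil sx\rceil\in\mathcal I$, put
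$\varepsilon(x,\omega)=\|(Z-\sigma(x,e^{-\ii\omega})I)b_{\mathcal I,\omega}\|_2$.
For uncovered $x$, put $\varepsilon=0$. We claim that
$\langle\varepsilon^2\rangle\le CK^2s^{-c}$ if $\delta$ is small. There are
three contributions. By Parseval's identity and~\eqref{eq:symboldef}, replacing
the columns of each $Z_r$ by their approximations costs $CK^2s^{-c}$. Replacing
$H_j$ by $H(x)$ costs $K^2\Ot(R^2/s^2)$. What remains is, for each $r$, a
multiple of size $K\Ot(1)$ of a doubly infinite Toeplitz matrix $T(f)$, and
\[
\int_{-\pi}^\pi\|(T(f)-f(e^{-\ii\omega})I)b_{\mathcal I,\omega}\|_2^2\,\frac{d\omega}{2\pi}
=2\sum_k|f_k|^2\min\Big(1,\frac{|k|}R\Big)\le CR^{-1/2}.
\]
This proves the claim.

Now $\log\|Zb_{\mathcal I,\omega}\|_2\le\log|\sigma|+2(\varepsilon/|\sigma|)^{1/2}$.
By H\"older's inequality,
\[
\langle(\varepsilon/|\sigma|)^{1/2}\rangle
\le\langle\varepsilon^2\rangle^{1/4}\langle|\sigma|^{-2/3}\rangle^{3/4}\le CKs^{-c/4}.
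\]
The uncovered $x$ contribute at least $-Cs^{-\delta}\log K$ to
$\langle\log|\sigma|\rangle$, because $\log|1-z^2|$ has mean zero. Inserting
these estimates in~\eqref{eq:hadamard} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:trace}
There is $c_1>0$ with the following property. Let $s$ be large and suppose that
$1\in\cS$. Then there is a set $\mathcal E\subset[0,1]$ of measure at most
$s^{-c_1}$ such that
\[
\mathcal D_\tau(f):=\frac1s\tr f(sA_\tau)-\langle f(Ha_\tau)\rangle
\]
satisfies $|\mathcal D_\tau(f)|\le s^{-c_1}$ for all
$\tau\in[0,1]\setminus\mathcal E$ and all $f$ that are holomorphic in
$\Re\mu>0$ with $|f'(\mu)|\le(1+|\mu|)^{-2}$. (Such $f$ extend continuously to
the closed half-plane.)
\end{proposition}

\begin{proof}
Let $Z=Z_L(I+\eta sA_\tau)Z_R$ and $\sigma=\sigma_0(1+\eta Ha_\tau)$, and put
\[
v(\tau,\eta):=\langle\log|\sigma|\rangle-\frac1s\log|\det Z| .
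\]
By Proposition~\ref{prop:structure}, the pair $Z,\sigma$ has the form in
Lemma~\ref{lem:det}, with the coefficients $1$, $\eta(1-\tau)$ and $\eta\tau$.

\emph{Step 1: $v(1,1)\le s^{-c}$.} For $\tau=\eta=1$, the matrix $Z$ is lower
triangular with the diagonal entries $1+(s\At_{jj})^{\pm1}$. Here the upper sign
belongs to LD and the lower sign to TAI. All these entries exceed $1$,
by~\eqref{eq:stable} at $\tau=1$. The symbol is
$\sigma=(1\mp z)(1+(H\at)^{\pm1})$. Both factors have positive real part in the
disc and are therefore outer functions. Thus
\[
\langle\log|\sigma|\rangle=\int_0^1\log\big(1+(H(x)\at(0))^{\pm1}\big)\,dx .
\]
By~\eqref{eq:diag}, the interior diagonal entries already account for this
integral up to $O(s^{-c})$. The other entries only increase $|\det Z|$.

\emph{Step 2: $v(\tau,1)\le s^{-c}$ for most $\tau\in[0,1]$.} By
Lemma~\ref{lem:symbols}(iii), for $\tau_0\in[0,1]$ we have
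$a_{\tau_0}=(1-\tau_0+\tau_0\gamma)/w+O(1)$ on the circle, with $\gamma>0$. As
$\Re a_{\tau_0}\ge0$, this gives $H|\at-1/w|\le C|1+Ha_{\tau_0}|$. Hence
$|1+Ha_\tau|\ge\frac12$ for all $\tau$ in a fixed bounded convex neighborhood
$\mathcal N\subset\mathbb C$ of $[0,1]$. For $\eta=1$, the average
$\langle\log|\sigma|\rangle$ is therefore harmonic in $\tau\in\mathcal N$, while
$\det Z$ is a polynomial in $\tau$. By Lemma~\ref{lem:det} and Step~1, there is
$\epsilon=s^{-c}$ such that $v(\cdot,1)+\epsilon$ is nonnegative and
superharmonic in $\mathcal N$, and at most $2\epsilon$ at $\tau=1$.

Every nonnegative superharmonic function $u$ on $\mathcal N$ satisfies
$\int_0^1u(\tau)\,d\tau\le Cu(1)$. Indeed, by the Riesz decomposition and
Harnack's inequality it suffices to check this for the Green's function of
$\mathcal N$, uniformly in its pole. For poles near $[0,1]$, the left side is
bounded above and the right side is bounded below. For the other poles,
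Harnack's inequality applies again. Consequently $v(\tau,1)\le\sqrt\epsilon$
outside a set $\mathcal E\subset[0,1]$ of measure at most $C\sqrt\epsilon$.

\emph{Step 3: moments.} Fix $\tau\in[0,1]\setminus\mathcal E$, and recall that
$[0,1]\subset\cS$. Let $\eta=(1+\zeta)/(1-\zeta)$ with $|\zeta|<1$, and let
$\mathsf c(\mu)=(1-\mu)/(1+\mu)$. Then
\[
1+\eta\mu=\frac{(1+\mu)(1-\zeta\,\mathsf c(\mu))}{1-\zeta}.
\]
We have $|\mathsf c|\le1$ on the values of $Ha_\tau$ and, by~\eqref{eq:stable},
on the eigenvalues of $sA_\tau$. Expanding the logarithms gives
\[
v(\tau,\eta)=v(\tau,1)+\Re\sum_{k\ge1}\frac{\zeta^k}k\,\mathcal D_\tau(\mathsf c^k).
\]
Let $1\le k\le\sqrt s$. On the circle $|\zeta|=1-1/(2k)$ we have $|\eta|\le4k$
and $|1+\eta Ha_\tau|\ge1/(4k)$. Lemma~\ref{lem:det}, with $K=Ck$, shows that
$v+Cks^{-c}\ge0$ on this circle. The Fourier coefficients of a nonnegative
function are bounded by its mean, which here is $v(\tau,1)+Cks^{-c}$. Together
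with the trivial bound $2$, this gives, for a new $\epsilon=s^{-c}$,
\[
|\mathcal D_\tau(\mathsf c^k)|\le C\min(1,k^2\epsilon)\qquad\text{for all }k\ge1 .
\]

\emph{Step 4: general $f$.} The function $f\circ\mathsf c^{-1}$ has derivative
bounded by $1$ in the disc. So $f=\sum_kf_k\mathsf c^k$ with
$\sum_kk^2|f_k|^2\le1$. Since $\mathcal D_\tau(1)=0$, the Cauchy--Schwarz
inequality gives
\[
|\mathcal D_\tau(f)|\le C\Big(\sum_{k\ge1}k^{-2}\min(1,k^2\epsilon)^2\Big)^{1/2}
\le C\epsilon^{1/4}.\qedhere
\]
\end{proof}

\section{The preconditioned GMRES behavior}\label{sec:gmres}

We first choose a test function for which the average over $x$ is explicit. For
$T\ge1$, let $J(\mu)=e^{-T\mu}(1+\mu)^{-3}$ and define $f_T$ by
\[
f_T\Big(\frac\pi2\mu\Big):=J(0)+\mu\int_0^{\pi/2}J'(\mu\sin\phi)\,d\phi
=J(\mu)+\mu\int_0^{\pi/2}J'(\mu\sin\phi)(1-\cos\phi)\,d\phi .
\]
This is Schl\"omilch's inversion formula, and it gives
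\begin{equation}\label{eq:abel}
\int_0^1f_T(H(x)\mu)\,dx=J(\mu)\qquad(\Re\mu\ge0).
\end{equation}
Indeed, for a monomial $J=\mu^k$, $k\ge1$, this is Wallis' identity
$k\int_0^{\pi/2}\sin^{k-1}\phi\,d\phi\int_0^{\pi/2}\sin^k\phi\,d\phi=\pi/2$. The
general case follows by Taylor expansion and analytic continuation.

In the right half-plane, $J'(u)$ and $(uJ'(u))'$ are $O(T^2(1+|u|)^{-2})$. We
differentiate the second expression for $f_T$ and use
\[
\frac{1-\cos\phi}{(1+|\mu|\sin\phi)^2}\le\frac{\sin^2\phi}{(1+|\mu|\sin\phi)^2}
\le\frac1{(1+|\mu|)^2}.
\]
Since $f_T(0)=1$, there is an absolute constant $C_1$ with
\begin{equation}\label{eq:fT}
|f_T'(\mu)|\le C_1T^2(1+|\mu|)^{-2},\qquad|f_T(\mu)|\le C_1T^2\qquad(\Re\mu\ge0).
\end{equation}
By~\eqref{eq:abel}, the average that appears in Proposition~\ref{prop:trace} is
\[
I_T(\tau):=\langle f_T(Ha_\tau)\rangle=\frac1{2\pi}\int_{-\pi}^\pi J(a_\tau)\,d\omega .
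\]

\begin{lemma}\label{lem:osc}
Let $\phi_T(\tau)=T(1-\tau)/\pi+3\arctan(1/\pi)$ and
$b(T)=\sup_{0<\upsilon\le T^{-2}}\at(-e^{-\upsilon})$. There are constants
$\tau_*\in(0,\frac12]$ and $T_*$ with the following property. If $T\ge T_*$,
$0\le\tau\le\tau_*$ and $\pm\sin\phi_T(\tau)\ge1/\sqrt2$, then
\[
\mp I_T(\tau)\ge cT^{-2}e^{-T\tau b(T)}-Ce^{-cT^{1/3}} .
\]
\end{lemma}

\begin{proof}
Regard $a_\tau=(1-\tau)/w+\tau\at(e^{-w})$ as a function of $w$. For $\Re w>0$
it is holomorphic, with $\Re a_\tau\ge\frac12\Re(1/w)>0$. In particular
$|J(a_\tau)|\le1$ there. We move the path of integration from
$[-\ii\pi,\ii\pi]$ to the other three sides of the rectangle with the vertices
$\pm\ii\pi$ and $1\pm\ii\pi$. The part with $\Re w\ge T^{-2/3}$ contributes
$O(e^{-cT^{1/3}})$. The values on the two horizontal sides are complex
conjugates, so
\[
I_T(\tau)=-\frac1\pi\int_0^{T^{-2/3}}\Im J\big(a_\tau(\upsilon+\ii\pi)\big)\,d\upsilon
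+O(e^{-cT^{1/3}}).
\]
On this path $\at$ is real and bounded, and
\[
a_\tau(\upsilon+\ii\pi)=\Big(\frac{(1-\tau)\upsilon}{\pi^2+\upsilon^2}
+\tau\at(-e^{-\upsilon})\Big)-\ii\,\frac{(1-\tau)\pi}{\pi^2+\upsilon^2}.
\]
Hence the argument of $J(a_\tau)$ is $\phi_T(\tau)+O(T^{-1/3}+\tau)$. Choose
$\tau_*$ and $T_*$ so that this error is at most $\pi/12$. Then
$\pm\Im J(a_\tau)\ge\frac12|J(a_\tau)|$ for all $\upsilon\le T^{-2/3}$. Finally,
$|J(a_\tau)|\ge ce^{-T\tau b(T)}$ for $\upsilon\le T^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In (a) and (b) we may assume that $1\in\cS$, since otherwise $\rho=1$.
By~\eqref{eq:stable} and~\eqref{eq:fT}, the function
\[
\Psi_T(\tau):=\frac{\tr f_T(sA_\tau)}{C_1T^2s}
\]
is holomorphic in $\cS$, bounded by $1$ and real on $[0,1]$.
Proposition~\ref{prop:trace} gives
\begin{equation}\label{eq:Psi}
\Big|\Psi_T(\tau)-\frac{I_T(\tau)}{C_1T^2}\Big|\le s^{-c_1}
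\qquad(\tau\in[0,1]\setminus\mathcal E).
\end{equation}
The set where $|\sin\phi_T|\ge1/\sqrt2$ consists of intervals of length
$\pi^2/(2T)$ whose centers are $\pi^2/T$ apart. The sign of $\sin\phi_T$
alternates from one interval to the next. If $T\le s^{c_1}$, each such interval
in $[0,1]$ contains a point outside $\mathcal E$. We pick one point from each
and call these the sample points.

(a) Take $T=s^{c_1/5}$. Lemma~\ref{lem:symbols}(iv) gives $b(T)\le C/T$. There
are at least $cT$ sample points in $[0,\tau_*]$. By Lemma~\ref{lem:osc}
and~\eqref{eq:Psi}, the values of $\Psi_T$ at these points alternate in sign and
have modulus at least $cT^{-4}-T^{-5}\ge T^{-5}$. Lemma~\ref{lem:zeros} gives
$d(1)\ge cT/\log T$, and (a) follows from~\eqref{eq:rho-d}.

(b) Now Lemma~\ref{lem:symbols}(iv) gives $b(T)\le C/\log T$. For small $t>0$,
take $T=t^{-1}\log^2(1/t)$. On $[t,2t]$ we then have
$T\tau b(T)\le C\log(1/t)$. By Lemma~\ref{lem:osc}, there is an absolute
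constant $C_2\ge2$ such that, for all sufficiently small $t$,
\[
\mp\frac{I_T(\tau)}{C_1T^2}\ge2t^{C_2}\qquad
\text{if }\tau\in[t,2t]\text{ and }\pm\sin\phi_T(\tau)\ge1/\sqrt2 .
\]
Let $c_2=c_1/C_2$ and $s^{-c_2}\le t\le s^{-c_2/2}$. Then $T\le s^{c_1}$ and
$s^{-c_1}\le t^{C_2}$. The interval $[t,2t]$ contains at least $c\log^2(1/t)$
sample points. By~\eqref{eq:Psi}, the values of $\Psi_T$ at these points
alternate in sign and have modulus at least $t^{C_2}$. Lemma~\ref{lem:zeros}
gives
\[
d(2t)-d(t)\ge c\log(1/t)\ge c\log s .
\]
At least $c\log s$ values $t=2^{-k}$ lie in the admissible range, and the
corresponding intervals do not overlap. Hence $d(1)\ge c\log^2s$, and (b)
follows from~\eqref{eq:rho-d}.

(c) For $\At=I$, the eigenvalues of $A_\tau$ are $\mu+\tau(1-\mu)$ with
$\mu\in\operatorname{spec}A$. By~\eqref{eq:coercive} and $\|W\|_2\le s^C$, we
have $|1-\mu|\le1$ and $\Re\mu\ge|\mu|^2/2\ge s^{-C}$. Thus $\cS$ contains the
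disc of radius $(\tau+s^{-C})/2$ about each $\tau\in[0,1]$. The Schwarz--Pick
lemma gives $d'(\tau)\le2/(\tau+s^{-C})$. Therefore $d(1)\le C\log s$, and (c)
follows from~\eqref{eq:rho-d}.
\end{proof}

It remains to pass from $\rho$ to the residuals. Eigenvectors that belong to
different spatial modes are orthogonal. We can therefore adapt the argument
showing that the min-max bound is attained for normal matrices~\cite{GG}.

\begin{proof}[Proof of Corollary~\ref{cor:gmres}]
Let $\ell$ be the largest integer in the stated range. By
Theorem~\ref{thm:main},
$\mathsf e_\ell\ge\rho^\ell\ge1-\ell(1-\rho)\ge\frac34$. The characterization of
best uniform approximation~\cite{RS} provides finitely many distinct points
$\xi_i\in\Gamma$ and weights $\pi_i>0$ with sum $1$ such that
\begin{equation}\label{eq:dual}
\mathcal Q(\varphi):=\sum_i\pi_i|\varphi(\xi_i)|^2\ge\mathsf e_\ell^2
\qquad\text{whenever }\deg\varphi\le\ell,\ \varphi(0)=1 .
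\end{equation}
There are more than $\ell$ points, since otherwise an admissible $\varphi$ would
vanish at all of them. So $\mathcal Q$ is positive definite on the polynomials
of degree at most $\ell$.

Fix a large integer $K$. We use~\eqref{eq:modes}, the continuity of the
eigenvalues of $X_\theta$, and the filling property. For every sufficiently late
discretization they provide eigenpairs $(\xi_{ij},x_{ij})$, $1\le j\le K$, of
$\mathcal P^{-1}\mathcal T$ with $|\xi_{ij}-\xi_i|\le1/K$, all belonging to
different spatial modes $v_k$. Normalize the $x_{ij}$ in the inner product of
$I_s\otimes\mathsf M$. The spaces $\operatorname{span}(x_{ij},\bar x_{ij})$ are
mutually orthogonal.

Multiplying $x_{ij}$ by a phase, we can make
$\beta_{ij}:=x_{ij}^T(I_s\otimes\mathsf M)x_{ij}$ real and of either sign. As
$|\beta_{ij}|\le1$, we can choose the signs so that $|\sum_j\beta_{ij}|\le1$ for
each $i$. Put
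\[
r_0:=\sum_{i,j}\sqrt{\frac{\pi_i}{2K}}\,(x_{ij}+\bar x_{ij}),
\]
and take the real right-hand side $\mathcal Pr_0$. For real polynomials
$\varphi$,
\[
\|\varphi(\mathcal P^{-1}\mathcal T)r_0\|^2
=\sum_{i,j}\frac{\pi_i}K\Big(|\varphi(\xi_{ij})|^2
+\beta_{ij}\Re\big(\varphi(\xi_{ij})^2\big)\Big).
\]
As a quadratic form on the real polynomials of degree at most $\ell$, this
differs from $\mathcal Q$ by $O(1/K)$. Since $\mathcal Q$ is positive
definite,~\eqref{eq:dual} gives $\|r_\ell\|\ge\frac12\|r_0\|$ once $K$ is large.
The earlier residuals are at least as large. The Euclidean statement follows
from the equivalence of the two norms.
\end{proof}

\begin{remark}
Superpolynomial deterioration can occur even when $\rho<1$ for every $s$. Take
the Gauss--Legendre method, let $B$ be the diagonal matrix of its weights, and
let $T_s$ be the lower triangular Toeplitz matrix formed from the Taylor
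coefficients of $\at_{\LD}$. Put $\At=T_sB$. Darboux's formula gives
$sB_{jj}=H_j+\Ot(s^{-1})$ for interior $j$. So the LD case of
Proposition~\ref{prop:structure} holds for this $\At$, and with it a bound of
the form (a). On the other hand, $BA+A^TB$ is positive semidefinite by algebraic
stability. The matrix $B\At+\At^TB=B(T_s+T_s^T)B$ is positive definite, because
$\at_{\LD}$ has positive real part and is not rational. Hence
$[0,1]\subset\cS$, and $\rho<1$.
\end{remark}

\end{document}
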